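# The Sample Complexity Gain of Equivariant Networks on Markov Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent data on a finite input set, building a finite symmetry group $G$ into a wide network saves at most a factor of order $|G|$ in sample size. We ask how much it can save when the data form one trajectory of a $G$-equivariant Markov chain. We consider chains that remain irreducible when transitions of probability below a fixed threshold are deleted. For every finite group, the largest possible saving is, up to constants,
$$\Psi(G)=|G|+q_1(G)^2+q_2(G)\ln q_2(G).$$
Here $q_1(G)$ is the largest order of a cyclic or dihedral quotient of $G$, and $q_2(G)$ is the largest order of a common quotient of $G$ and a wallpaper group. The saving can thus reach $|G|^2$ for planar rotations and $|G|\ln|G|$ for image translations. It is $O(|G|)$ for three-dimensional translations, symmetric groups and perfect groups. The upper bound allows any number of orbits, nonreversible chains and nonfree actions. In generalization bounds, the classical factor $\sqrt{|G|}$ becomes $\sqrt{\Psi(G)}$, and this is attained for every group.

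**Key words.** Equivariant neural networks; Markov data; sample complexity; hitting time; crystallographic group.

**MSC codes.** 68Q32, 60J10, 20F69

## 1. Introduction

An invariant classifier that has seen the label of one input knows the labels of its whole orbit. Sokolić et al. [13] quantified this for independent data: a finite group $G$ can reduce the generalization error by a factor of up to $\sqrt{|G|}$, which amounts to multiplying the sample size by $|G|$. The same factor appears in kernel regression [14].

Li, Wang, Chen and Sheng [10] recently compared ordinary and equivariant networks trained on a Markov trajectory. The terms describing the chain are identical in their two bounds, and symmetry acts only on the capacity term. However, symmetry also changes what the trajectory has to do. Consider an object that turns by $\pm2\pi/N$ at each step, a discrete version of the circle dataset in [10]. A rotation-invariant network needs one frame. An ordinary network must wait about $N^2$ steps to see the opposite pose, whereas about $N$ independent samples would suffice.

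So $|G|$ is no longer the ceiling. This paper asks: *how large can the gain from equivariance be on Markov data, and for which groups does it exceed the gain on independent data?* There are two difficulties.

**(1) Remove the dependence on the orbit space.** In the rotation example the chain is a random walk on $G$. In general it moves among many orbits, possibly with drift, and its displacement in $G$ accumulates along long excursions. The gain must be bounded independently of the number of orbits.

**(2) Determine how slow a walk on a given group can be.** We need the exact order, including logarithms, for step distributions that may consist entirely of tiny atoms. A large cyclic subgroup does not decide the answer. For large primes $\ell$, the nonabelian groups $\mathbb Z_\ell\rtimes C_2$, $\mathbb Z_\ell\rtimes C_3$ and $\mathbb Z_\ell\rtimes C_5$ behave in three different ways.

### 1.1. Main Contributions

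- We prove that the displacement of an equivariant chain leaves every proper subgroup of $G$ on the time scale at which the chain explores its orbits (Lemma 3.2).
- We bound the growth of every generating set of $G$ from below in terms of $q_1(G)$ and $q_2(G)$ (Lemma 3.3). This controls hitting times for all walks that escape proper subgroups (Lemma 3.4).
- We conclude that the largest gain in sample size has order $\Psi(G)$ for every finite group (Theorem 3.5). The corresponding generalization bounds are attained at every sample size (Theorem 3.6).

### 1.2. Related Work

**Generalization under symmetry:** Benefits of symmetry for independent data are established in [2, 8, 13, 14]. Bounds for Markov data appear in [10, 18]. In reinforcement learning, Mazouz et al. [12] obtain savings by passing to the quotient state–action space, which is smaller by a factor of at most $|G|$. These works do not determine the largest gain along a trajectory.

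**Random walks and growth in groups:** The closest mathematical work is that of Tessera and Tointon [16]. Answering a conjecture of Benjamini and Kozma [4], they bound resistances, and hence hitting times, of vertex-transitive graphs in terms of volume and diameter; see also [5]. That setting has one orbit and a reversible walk. Our bound is uniform in the number of orbits, needs no reversibility, and has the exact worst-case order for each group.

Like [16], we use the structure theorem of Breuillard, Green and Tao [6]. The link between slow growth and tori is developed in [3, 7, 17], and Lemma 3.3 is a quantitative form of it adapted to our question. We also use the spectral embedding method of Lyons and Oveis Gharan [11] and a standard large-spectrum argument [15, Chapter 4].

### 1.3. Outline

Section 2 defines the networks, the data and the gain. Section 3 states the results, Section 4 evaluates them for common groups, and Section 5 concludes. Proofs are in the appendices.

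## 2. Preliminaries and Notations

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$.

### 2.1. Equivariant Neural Networks

Let a finite group $G$ act on a finite set $Z$. Each state $z$ has a label $y(z)\in\{1,\dots,k\}$, where $k\ge2$, and a unit feature vector $x(z)$. The feature vectors are distinct, and
$$y(gz)=y(z),\qquad x(gz)=\rho(g)x(z)$$
for an orthogonal representation $\rho$. The network input is $(x(z),1)$.

Let $\mathcal F$ be a class of ordinary networks, and let $\mathcal H$ be a class of equivariant networks with invariant output. The margin of $f$ at $z$ is $f(z)_{y(z)}-\max_{j\ne y(z)}f(z)_j$.

We work in the *wide regime*: widths and norm constraints are large enough to admit the following networks $W_2\,\mathrm{ReLU}(W_1\,\cdot)$. Choose $\kappa\in[0,1)$ at least as large as every $\langle x(z),x(z')\rangle$ with $z\ne z'$. Row $z$ of $W_1$ is $(x(z),-\kappa)/(1-\kappa)$, so the hidden layer maps state $z$ to the basis vector $e_z\in\mathbb R^Z$. Column $z$ of $W_2$ is $a(z)e_{y(z)}$, for a function $a:Z\to[-\gamma,\gamma]$.

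This network has margin $a(z)$ at $z$. Its first layer is equivariant, and its second is equivariant when $a$ is invariant. We assume that $\mathcal F$ contains these networks for all $a$, and that $\mathcal H$ contains them for all invariant $a$.

### 2.2. Markov Datasets

Let $z_0,z_1,\dots$ be an irreducible chain with kernel $Q$ and stationary law $\pi$. We assume that $Q(gz,gz')=Q(z,z')$. The orbits $Gz_i$ then form a Markov chain on $\mathcal O=Z/G$, called the *orbit chain*.

The chain is *$p$-connected* if every ordered pair of states is joined by a path of positive length whose transitions all have probability at least $p$. Simple random walk on a connected graph of maximum degree $D$ is $1/D$-connected.

Let $T_z$ and $T_z^+$ be the first times $i\ge0$ and $i\ge1$, respectively, with $z_i=z$. Define the maximal hitting time and Kemeny's constant by
$$t=\max_{z,z'}\mathbb E_zT^+_{z'},\qquad K=\sum_z\pi(z)\,\mathbb E_\pi T_z\le t .$$
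The same quantities for the orbit chain are $\bar t$ and $\bar K$. For reversible chains,
$$K=\sum_j\lambda_j^{-1},\tag{2.1}$$
where $\lambda_1\le\lambda_2\le\cdots$ are the nonzero eigenvalues of $I-Q$ [1, Chapter 3].

### 2.3. Generalization Gap and Gain

As in [10], the margin loss is $1$ for nonpositive margins, $0$ for margins at least $\gamma>0$, and linear in between. Its averages under $\pi$ and over $z_1,\dots,z_n$ are $\mathcal R_\gamma(f)$ and $\widehat{\mathcal R}_\gamma(f)$. The generalization gap is
$$\Delta_n(\mathcal F)=\sup_{f\in\mathcal F}\big(\mathcal R_\gamma(f)-\widehat{\mathcal R}_\gamma(f)\big).$$

The *sample complexity* $n(\mathcal F)$ is the least $n$ with the following property. For every initial state and every test state $z$, with probability at least $1/2$, all $f\in\mathcal F$ with $\widehat{\mathcal R}_\gamma(f)=0$ have positive margin at $z$. By the Markov property, $n(\mathcal F)\lceil\log_2(1/\delta)\rceil$ samples then give every such network expected error at most $\delta$ under any test distribution. Define $\Delta_n(\mathcal H)$ and $n(\mathcal H)$ likewise, and put
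$$\operatorname{Gain}_p(G)=\sup\frac{n(\mathcal F)}{n(\mathcal H)}.$$
The supremum is over all finite $G$-sets and all equivariant $p$-connected chains on them.

Finally, call a finite group *$d$-crystallographic* if it is a quotient of a discrete cocompact group of isometries of $\mathbb R^d$. For $d=1$ these are the cyclic and dihedral groups. For $d=2$ they are the finite quotients of the 17 wallpaper groups. Let $q_d(G)$ be the largest order of a $d$-crystallographic quotient of $G$, and set
$$\Psi(G)=|G|+q_1(G)^2+q_2(G)\ln q_2(G).$$

## 3. Main Results

Subsection 3.1 expresses the performance of both classes through hitting times. Subsection 3.2 compares these hitting times and determines the gain.

### 3.1. Generalization in Terms of Hitting Times

The first lemma uses only standard Markov chain arguments.

**Lemma 3.1.** *The following statements hold.*

1. *$t/2\le n(\mathcal F)\le2t$.*
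2. *For every initial law, $\mathbb E\Delta_n(\mathcal F)\le2\sqrt{t/n}$.*
3. *If the chain is stationary and reversible, with $Q(z,z)\ge1/2$ for all $z$, then*
$$\mathbb E\Delta_n(\mathcal F)\ge c\,(K/t)^{3/2}\min\{1,\sqrt{t/n}\}.$$

*They also hold with $(\mathcal H,\bar t,\bar K)$ in place of $(\mathcal F,t,K)$.*

*Proof.* See Appendix A.

For independent data, $t=1/\min_z\pi(z)$ and $\bar t=1/\min_z\pi(Gz)$. Hence $t\le|G|\bar t$, with equality for free actions. This recovers the classical gain.

### 3.2. The Gain from Equivariance

#### 3.2.1. From the Dataset to a Walk on the Group

Choose a representative $z_v$ of each orbit $v$. The *lifted chain* on $\mathcal O\times G$ moves from $(v,g)$ as follows. Draw $z'\sim Q(z_v,\cdot)$, let $v'$ be its orbit, draw $h$ uniformly from $\{h:hz_{v'}=z'\}$, and go to $(v',gh)$. By equivariance, the map $(v,g)\mapsto gz_v$ sends this chain to the original one.

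Fix an orbit $o$. At successive visits to $\{o\}\times G$, the group coordinate is multiplied on the right by independent elements with a common law $\mu$. Let $\ell_o$ be the mean time between these visits.

**Lemma 3.2.** *If $Q$ is $p$-connected, then every proper subgroup $H<G$ satisfies*
$$\mu(G\setminus H)\ge\frac{p\,\ell_o}{12\,\bar t}.$$

*Proof.* See Appendix B.

#### 3.2.2. Growth and Hitting Times on the Group

Generating sets are symmetric and contain the identity. Thus $S^r$ is the ball of radius $r$ in the word metric of $S$.

**Lemma 3.3.** *There is an absolute constant $C_0$ such that, for every finite group $G$, generating set $S$ and integer $r\ge1$,*
$$\frac{|G|}{|S^r|}\le C_0\left(1+\frac{q_1(G)}r+\frac{q_2(G)}{r^2}+\frac{|G|}{r^{5/2}}\right).$$

*Proof.* See Appendix C.

The right side does not depend on $S$. We can therefore apply the lemma to a different generating set at each spectral scale, which gives the next result.

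**Lemma 3.4.** *Let $\mu$ be a probability measure on $G$ with $\mu(G\setminus H)\ge\varepsilon>0$ for every proper subgroup $H$. Then all expected hitting times of the random walk with step law $\mu$ are at most $C\Psi(G)/\varepsilon$.*

*Proof.* See Appendix D.

#### 3.2.3. Sharp Gain and Generalization Bounds

**Theorem 3.5.** *Every $G$-equivariant $p$-connected chain satisfies*
$$t\le\frac Cp\,\Psi(G)\,\bar t.\tag{3.1}$$
*Moreover, for every finite group $G$ and every $0<p\le1/24$,*
$$c\,\Psi(G)\le\operatorname{Gain}_p(G)\le\frac Cp\,\Psi(G).$$

**Theorem 3.6.** *For every $G$-equivariant $p$-connected chain and every initial law,*
$$\mathbb E\Delta_n(\mathcal H)\le2\sqrt{\frac{\bar t}n},\qquad \mathbb E\Delta_n(\mathcal F)\le C\sqrt{\frac{\Psi(G)\,\bar t}{p\,n}}.$$
*For every finite group $G$ there are stationary, reversible, equivariant, $1/24$-connected chains, with arbitrarily large $\bar t$, such that for all $n\ge1$,*
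$$\mathbb E\Delta_n(\mathcal H)\asymp\min\left\{1,\sqrt{\bar t/n}\right\},\qquad \mathbb E\Delta_n(\mathcal F)\asymp\min\left\{1,\sqrt{\Psi(G)\,\bar t/n}\right\}.$$

*Proof of both theorems.* See Appendix E.

**Remark 3.7.** Some quantitative connectivity assumption is necessary. On $Z=G=C_N$, the walk taking each step $\pm1$ with probability $p$ has $\bar t=1$ and $t\asymp N^2/p$. Thus the factor $1/p$ in (3.1) cannot be improved in general. Note also that Theorem 3.5 compares sample complexities chain by chain, whereas Theorem 3.6 compares the best gap bounds expressible through $\bar t$.

**Remark 3.8.** The logarithm in $\Psi$ shows that the first theorem of [10, Section 3.1] cannot hold as stated. Take stationary lazy simple random walk on $\mathbb Z_N^2$. Its mixing and relaxation times are $O(N^2)$, and the empirical Rademacher complexity of the loss class is at most $N/\sqrt n$. Integrating that theorem's tail bound would bound the expected largest excess of test error over empirical margin loss by $CN/\sqrt n$.

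Here $K\asymp t\asymp N^2\ln N$, by (2.1) and [9, Chapter 10]. The gap $\Delta_n(\mathcal F)$ is attained with margins $\pm\gamma$, for which margin loss equals classification error. So Lemma 3.1 gives the lower bound $cN\sqrt{(\ln N)/n}$ for $n\ge t$, a contradiction for large $N$. The symmetrization identity used in [10], taken from [18], is not valid for general dependent samples. We use neither statement.

## 4. Examples

The table compares the largest gains, up to constants, for fixed $p\le1/24$ and $N\ge2$. In the last three rows, $\ell$ is prime and $C_j$ acts faithfully.

| Group | Independent data | Markov data |
|---|---|---|
| Rotations $C_N$, dihedral groups $D_N$ | $N$ | $N^2$ |
| $\mathbb Z_N^2$, $\ \mathbb Z_N^2\rtimes C_4$, $\ \mathbb Z_N^2\rtimes D_4$ | $N^2$ | $N^2\ln N$ |
| $\mathbb Z_N^d$, $d\ge3$ | $N^d$ | $N^d$ |
| Symmetric groups, perfect groups | $\lvert G\rvert$ | $\lvert G\rvert$ |
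| $\mathbb Z_\ell\rtimes C_2$ | $\ell$ | $\ell^2$ |
| $\mathbb Z_\ell\rtimes C_j$, $j=3,4,6$ | $\ell$ | $\ell\ln\ell$ |
| $\mathbb Z_\ell\rtimes C_j$, $j=5$ or $j\ge7$ | $j\ell$ | $j\ell$ |

**Translation groups:** A cyclic or dihedral group has an element whose order is at least half the order of the group. Hence $q_1=O(N)$ in the second and third rows. The groups in the second row, with the usual actions on the square grid, are wallpaper quotients. Every wallpaper quotient has a two-generated abelian normal subgroup of index at most $12$, so $q_2\le12N^2$ in the third row.

**Symmetric and perfect groups:** Crystallographic groups in dimensions one and two are solvable. Thus $q_1$ and $q_2$ are bounded in the fourth row.

**The crystallographic restriction:** Every proper quotient of $\mathbb Z_\ell\rtimes C_j$ is a quotient of $C_j$, and so contributes $O(j\ell)$ to $\Psi$. The whole group is dihedral only for $j=2$. For $j=3,4,6$ it is a quotient of the wallpaper group $\mathbb Z[e^{2\pi i/j}]\rtimes C_j$. Its only nontrivial abelian normal subgroup is $\mathbb Z_\ell$. So if it is a wallpaper quotient, then $C_j$ is a quotient of a planar point group, which excludes $j=5$ and $j\ge7$.

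## 5. Conclusion

On a trajectory, equivariance removes the need both to observe and to reach every point of an orbit. The total saving can exceed the order of $|G|$ only when $G$ has a large one- or two-dimensional crystallographic quotient. The standard symmetry groups of planar convolutional networks are of this kind. Our results concern finite groups, finite state spaces and wide networks, and the upper-bound constants inherited from [6] are not explicit. Continuous groups and tight norm constraints remain open.

## Appendix A. Proof of Lemma 3.1

The networks in $\mathcal H$ are functions of the orbit and realize every invariant pattern of margins in $[-\gamma,\gamma]$. The orbit chain inherits the hypotheses of part 3. It therefore suffices to treat $\mathcal F$.

**Part 1.** All networks with zero empirical loss have positive margin at $z$ exactly when $z$ has been sampled. Indeed, if it has not, take $a(z)=-\gamma$ and $a=\gamma$ elsewhere. So $n(\mathcal F)$ is the least $n$ with $\Pr_{z'}(T_z^+\le n)\ge1/2$ for all $z',z$. Markov's inequality gives $n(\mathcal F)\le2t$. Repeating trials of length $n(\mathcal F)$ gives $t\le2n(\mathcal F)$.

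**Part 2.** Every loss function $Z\to[0,1]$ is realized. Thus $\Delta_n(\mathcal F)$ is the total variation distance between $\pi$ and the empirical law:
$$\Delta_n(\mathcal F)=\frac1{2n}\sum_z|D_z|,\qquad D_z=\sum_{i=1}^n\big(\mathbf 1_{\{z_i=z\}}-\pi(z)\big).$$
Fix $z$. Put $w=\pi(z)$, $f=\mathbf 1_z-w$ and $u(\cdot)=-w\,\mathbb E_{\cdot}T_z$. Since $\mathbb E_zT_z^+=1/w$, we have $u-Qu=f$. Also $-wt\le u\le0$ and $u(z)=0$. Therefore
$$D_z=u(z_1)-u(z_{n+1})+M_n,\qquad M_n=\sum_{i=1}^n\big(u(z_{i+1})-Qu(z_i)\big),\tag{A.1}$$
where $M_n$ is a martingale. Using $Qu=u-f$ and $uf=-wu\le w^2t$, we obtain
$$\mathbb EM_n^2=\mathbb Eu(z_{n+1})^2-\mathbb Eu(z_1)^2+\sum_{i=1}^n\mathbb E(2uf-f^2)(z_i)\le w^2(t^2+2nt).$$
Hence $\mathbb E|D_z|\le w(2t+\sqrt{2nt})$. Summing over $z$ proves the claim for $n\ge t$. For $n<t$, use $\Delta_n\le1$.

**Part 3.** First let $n\ge t$. By (A.1), the expected number of visits to $z$ in any block of at most $\lceil t\rceil$ steps is at most $3wt$, from any starting state. Ordering four visit times and applying the Markov property bounds its fourth moment by $24(3wt)^4$. The increment of $M$ over such a block thus has $L^4$ norm at most $Cwt$. The Burkholder and Minkowski inequalities, applied to the block increments, give
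$$\|D_z\|_4\le Cw\sqrt{nt}.$$

Each eigenvalue $\theta\ne1$ of $Q$ is nonnegative and satisfies $1/(1-\theta)\le K\le n$. Hence $\sum_{i,j\le n}\theta^{|i-j|}\ge cn/(1-\theta)$, and
$$\mathbb ED_z^2\ge cn\langle f,(I-Q)^{-1}f\rangle_\pi=cn\langle f,u\rangle_\pi=cnw^2\,\mathbb E_\pi T_z .$$
Hölder's inequality now yields
$$\mathbb E|D_z|\ge\frac{(\mathbb ED_z^2)^{3/2}}{(\mathbb ED_z^4)^{1/2}}\ge\frac{cw\sqrt n\,(\mathbb E_\pi T_z)^{3/2}}t.$$
Summing over $z$ and applying Jensen's inequality proves the claim.

If $n<t$, choose an integer $j$ with $t\le jn\le2t$. Stationarity and the triangle inequality give $\mathbb E\Delta_n\ge\mathbb E\Delta_{jn}$, which finishes the proof. ∎

## Appendix B. Proof of Lemma 3.2

Suppose that a proper subgroup $H$ satisfies $\mu(G\setminus H)<p\ell_o/(12\bar t)$.

Call $(v,g)$ *good* if the lifted chain started there first meets $\{o\}\times G$ inside $\{o\}\times H$ with probability greater than $1/2$. A meeting at time zero counts. The meeting point is $(o,g\beta)$, where the law of $\beta$ depends only on $v$. The event $\{g\beta\in H\}$ depends on $g$ only through $Hg$, and distinct cosets give disjoint events. So for each $v$, the good elements $g$ form either the empty set or one coset $Hg_v$.

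Fix $v$ and $z'$ with $Q(z_v,z')\ge p$, and let $v'$ be the orbit of $z'$. Start at $(o,1)$. Let $\sigma$ be the arrival time of the first step made from orbit $v$ with the draw $z'$. Let $\sigma'\ge\sigma$ be the next time at which the orbit is $o$.

Reaching $v$ takes expected time at most $\bar t$. Each excursion from $v$ has mean length at most $\bar t$ and begins with the draw $z'$ with probability at least $p$. By Wald's identity,
$$\mathbb E\sigma'\le\bar t+\bar t/p+\bar t\le3\bar t/p.$$
The expected number of excursions from $o$ completed by time $\sigma'$ is $\mathbb E\sigma'/\ell_o$. Consequently, the probability that one of them has its increment outside $H$ is at most
$$\mu(G\setminus H)\cdot\frac{3\bar t}{p\ell_o}<\frac14.$$

Suppose that the chain meets a state that is not good by time $\sigma'$. Apply the strong Markov property at the first such time. With conditional probability at least $1/2$, the next visit to $\{o\}\times G$ lies outside $\{o\}\times H$, and this visit occurs by time $\sigma'$. It follows that all states up to time $\sigma'$ are good with probability greater than $1/2$.

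Considering times $\sigma-1$ and $\sigma$, we see that the cosets $Hg_v$ and $Hg_{v'}$ both exist. Moreover,
$$Hg_vh=Hg_{v'}\tag{B.1}$$
for more than half of the elements $h$ with $hz_{v'}=z'$, since the element drawn at this step is uniform among them. Fix one solution $h_0$. These elements are the products $h_0s$ with $s$ in the stabilizer of $z_{v'}$. Equation (B.1) holds exactly when $s$ lies in the subgroup fixing $Hg_{v'}$. A subgroup containing more than half of a group is the whole group. Thus (B.1) holds for all these $h$.

We have shown that every lift of a transition of probability at least $p$ takes good states to good states. Such lifts connect any two states of $\mathcal O\times G$: lift a path supplied by $p$-connectivity, and choose $h$ at the last step to reach the desired preimage. Since $(o,1)$ is good, every state is good. But $(o,g)$ is not good for $g\notin H$, a contradiction. ∎

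## Appendix C. Proof of Lemma 3.3

We use Schreier's lemma in the following form. A subgroup of index $J$ has coset representatives in $S^{J-1}$ and is generated by its intersection with $S^{2J-1}$.

**Lemma C.1.** *Suppose that $G$ has an abelian normal subgroup $A$ of index $J$. Put*
$$\Phi(r)=1+\frac{q_1(G)}r+\frac{q_2(G)}{r^2}+\frac{|G|}{r^3}.$$
*Then $|G|/|S^r|\le C_J\Phi(r)$, where $C_J$ depends only on $J$.*

*Proof.* Let $\Sigma$ be the union of the conjugates of $A\cap S^{2J-1}$. It generates $A$. Since conjugation on $A$ factors through $G/A$, we have $\Sigma\subseteq S^{4J}$. Write $A$ additively, and let $B(\varrho)$ be its ball of radius $\varrho$ for $\Sigma$. It suffices to prove
$$|A|/|B(\varrho)|\le C_J\Phi(\varrho)\tag{C.1}$$
when $\varrho$ is a power of $4$. Indeed, we may take the largest such $\varrho\le r/(4J)$, and the lemma is trivial for $r<4J$.

Inequality (C.1) holds for $\varrho=1$. Since $\Phi(\varrho)\le64\Phi(4\varrho)$, it passes from $\varrho$ to $4\varrho$ with the same constant if $|B(4\varrho)|\ge64|B(\varrho)|$. It remains to prove (C.1) directly when
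$$|B(4\varrho)|<64V,\qquad V:=|B(\varrho)|.$$
This also gives it at $4\varrho$, with a fixed factor $64$. Put $\delta=256/\varrho$. We may assume $\delta\le1/100$, since otherwise the last term of $\Phi$ suffices.

**Step 1 (Find many slowly varying characters).** Let $f(a)=(1-|a|/(2\varrho))_+$, where $|a|$ is word length for $\Sigma$. Then $\|f\|_1\ge V/2$, and
$$\|f(\cdot+s)-f\|_1\le32V/\varrho\qquad(s\in\Sigma).$$
For a character $\chi:A\to\mathbb R/\mathbb Z$, set $\varphi(\chi)=|\widehat f(\chi)|/\|f\|_1\le1$. Since $0\le f\le1$ and $f*f$ is supported in $B(4\varrho)$, Parseval's identity and Cauchy–Schwarz give
$$\sum_\chi\varphi(\chi)^2\le\frac{2|A|}V,\qquad\sum_\chi\varphi(\chi)^4\ge\frac{|A|}{64V}.$$
Hence at least $|A|/(128V)$ characters satisfy $\varphi(\chi)\ge1/16$. The translation estimate gives $\varphi(\chi)|e^{2\pi i\chi(s)}-1|\le64/\varrho$. So each of these characters takes values within $\delta$ of $0$ on $\Sigma$.

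**Step 2 (Form a lattice).** Let $\Lambda$ consist of the vectors $\xi\in\mathbb R^\Sigma$ that agree modulo $1$ with the restriction of a character $\chi_\xi$. It is a discrete subgroup. The homomorphism $\xi\mapsto\chi_\xi$ is injective on $\Lambda\cap(-1/2,1/2)^\Sigma$.

Put $U=\{\xi\in\Lambda:\|\xi\|_\infty\le\delta\}$, so that $|U|\ge|A|/(128V)$. Let $\Lambda_0$ be the lattice generated by $U$, let $d$ be its rank, and let $X=\{\chi_\xi:\xi\in\Lambda_0\}$. If $d=0$, then $|A|/V\le128$ and we are done.

Otherwise put $j=\min(d,3)$. Choose a linear map $P:\mathbb R^\Sigma\to\mathbb R^j$ such that $P(U)$ spans $\mathbb R^j$. Choose $u_1,\dots,u_j\in U$ maximizing $|\det(Pu_1,\dots,Pu_j)|$. By Cramer's rule, $P(U)\subseteq\sum_i[-1,1]Pu_i$. The translates
$$U+3\sum_{i=1}^jn_iu_i,\qquad n_i\in\mathbb Z,\quad0\le n_i\le\frac1{20\delta},$$
are therefore disjoint. They lie in the open cube because $\delta+9/20<1/2$. Thus $|X|\ge|U|(20\delta)^{-j}$, that is,
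$$|A|/V\le C|X|/\varrho^j.\tag{C.2}$$
For $d\ge3$, this proves (C.1), since $|X|\le|G|$.

**Step 3 (Construct a crystallographic quotient).** Let $d\in\{1,2\}$. Conjugation permutes $\Sigma$ and preserves $\Lambda_0$. So $G/A$ acts on the torus $\mathbb T=\operatorname{Hom}(\Lambda_0,\mathbb R/\mathbb Z)\cong\mathbb R^d/\mathbb Z^d$. The homomorphism
$$\iota:A\to\mathbb T,\qquad\iota(a)(\xi)=\chi_\xi(a),$$
is equivariant, and $|\iota(A)|=|X|$ by duality.

We now use the transfer construction. Choose coset representatives $x_1,\dots,x_J$, write $gx_i=\alpha_i(g)x_{g\cdot i}$ with $\alpha_i(g)\in A$, and put $b(g)=\sum_i\iota(\alpha_i(g))$. Expanding $ghx_i$ shows that
$$b(gh)=b(g)+g\cdot b(h),\qquad b(a)=J\iota(a)\quad(a\in A).$$
Thus $\theta\mapsto g\cdot\theta+b(g)$ is an affine action of $G$ on $\mathbb T$. Its image $\bar G$ has at least $|J\iota(A)|\ge|X|/J^d$ elements.

The lifts of these maps to $\mathbb R^d$ form a group containing $\mathbb Z^d$ with finite quotient $\bar G$. Their linear parts form a finite group and so preserve an inner product. The lifted group is therefore a discrete cocompact group of isometries, and $\bar G$ is $d$-crystallographic. Hence $|X|\le J^dq_d(G)$, and (C.2) gives (C.1). ∎

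We reduce the general case to Lemma C.1. A finite symmetric set $E\ni1$ is an *$R$-approximate group* if $E^2\subseteq XE$ for a symmetric set $X\subseteq E^3$ with $|X|\le R$.

**Lemma C.2** (Breuillard–Green–Tao [6, Theorem 1.6]). *If $E\subseteq G$ is an $R$-approximate group, there are subgroups $H\trianglelefteq G_0\le G$ such that $H\subseteq E^4$, the quotient $G_0/H$ is nilpotent of step $O_R(1)$, and $E$ is covered by $O_R(1)$ left cosets of $G_0$.*

*Proof of Lemma 3.3.* We may assume that $r$ exceeds a large absolute constant and that $|S^r|\le r^{5/2}$. Otherwise the last term of the claimed bound suffices.

**Step 1 (Pass to a nilpotent subgroup).** By the pigeonhole principle along powers of $5$, some integer $m\in[r^{1/4},r^{1/2}]$ satisfies $|S^{5m}|\le5^{11}|S^m|$. Choose a maximal disjoint family of translates $xS^m$ with $x\in S^{4m}$. It has at most $5^{11}$ members, and the corresponding translates of $S^{2m}$ cover $S^{4m}$. So $S^{2m}$ is a $2\cdot5^{11}$-approximate group. Let $G_0$ and $H$ be given by Lemma C.2.

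Since $S$ generates $G$, the set $S^{2m}$ meets at least $\min\{2m+1,[G:G_0]\}$ left cosets of $G_0$. As $m$ is large, $[G:G_0]\le C$. The normal core $\Gamma$ of $G_0$ also has bounded index.

The subgroup $H\cap\Gamma$ is normal in $G_0$. It has at most $C$ conjugates in $G$, each normal in $\Gamma$ and contained in $S^{8m+C}$. Their product $M$ is normal in $G$ and lies in $S^{C\sqrt r}$. The group $\Gamma/M$ is a quotient of a subgroup of $G_0/H$, so it is nilpotent of bounded step.

**Step 2 (Remove the commutators).** Let $\Gamma=\Gamma_1\supseteq\Gamma_2\supseteq\cdots$ be the lower central series. Fix $j\ge2$, at most the step of $\Gamma/M$, and work in $G/(\Gamma_{j+1}M)$. The image of $\Gamma_j$ is central in the image of $\Gamma$. It is generated by commutators of weight $j$ in the Schreier generators of $\Gamma$. Each has the form $z=[x,y]$, with $x,y,z$ in the image of $\Gamma\cap S^C$.

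Let $z$ have order $\nu$. The elements $x^\alpha y^\beta z^\eta$ with $0\le\alpha,\beta,\eta<\nu$ are distinct. Indeed, taking commutators with $y$ and with $x$ recovers $\alpha$ and $\beta$, and then $\eta$ is determined. Consequently,
$$\min\{\nu,\lfloor r/(3C)\rfloor\}^3\le|S^r|\le r^{5/2},$$
so $\nu\le r^{5/6}$.

Choose such commutators successively, each outside the subgroup generated by the earlier ones. They commute, so the first $i$ generate a subgroup of order at least $2^i$ within the image of $S^{Cir^{5/6}}$. The process must stop before $i=\lceil3\log_2r\rceil$, since otherwise $S^r$ would have at least $r^3$ elements. Hence
$$\Gamma_j\subseteq S^{Cr^{5/6}\ln r}\,\Gamma_{j+1}M.$$

There are boundedly many values of $j$. So the normal subgroup $M'=\Gamma_2M$ lies in $S^{\lfloor r/2\rfloor}$. Writing $\bar S$ for the image of $S$ in $G/M'$, we get
$$\frac{|G|}{|S^r|}\le\frac{|G/M'|}{|\bar S^{\lceil r/2\rceil}|}.$$
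The group $G/M'$ has an abelian normal subgroup of bounded index, and $q_d(G/M')\le q_d(G)$. Lemma C.1 completes the proof. ∎

## Appendix D. Proof of Lemma 3.4

We may assume that $G$ is nontrivial, so $\varepsilon\le1$. Let $P$ be the transition matrix of the walk. It is irreducible and doubly stochastic, and its mean return time is $|G|$. The matrix $L=I-(P+P^{\mathsf T})/2$ corresponds to the symmetrized law $\mu_s$, which also satisfies the hypothesis. We use counting measure on $G$. Inverses are taken on mean-zero functions and extended by zero on constants.

**Step 1 (Reduce to a trace).** For mean-zero $f$, put $u=(I-P)^{-1}f$. Then
$$\langle u,Lu\rangle=\langle f,u\rangle\le\langle f,L^{-1}f\rangle^{1/2}\langle u,Lu\rangle^{1/2},$$
so $\langle f,u\rangle\le\langle f,L^{-1}f\rangle$. The fundamental matrix $Y=(I-P)^{-1}$ satisfies $\mathbb E_xT_y=|G|(Y_{yy}-Y_{xy})$ [1, Chapter 2]. Taking $f=\delta_x-\delta_y$ gives
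$$\mathbb E_xT_y+\mathbb E_yT_x\le|G|\langle f,L^{-1}f\rangle\le4\operatorname{tr}L^{-1}.\tag{D.1}$$
The last inequality holds because $L^{-1}$ is positive semidefinite with constant diagonal.

**Step 2 (Count small eigenvalues).** For an integer $r\ge1$, let $\Pi$ be the spectral projection of $L$ onto $(0,\varepsilon/(4r^2)]$, and let $N_r$ be its rank. Suppose that $N_r>0$. Since $\Pi$ commutes with left translations, its diagonal entries equal $N_r/|G|$. The unit vectors $F(x)=\Pi\delta_x/\|\Pi\delta_x\|$ satisfy
$$\sum_g\mu_s(g)\|F(g)-F(1)\|^2=\frac{2(L\Pi)_{11}}{\Pi_{11}}\le\frac\varepsilon{2r^2},\qquad\sum_x\langle F(x),F(1)\rangle^2=\frac{|G|}{N_r}.$$

Let $S=\{g:\|F(g)-F(1)\|\le1/r\}$. This set is symmetric and contains $1$. Markov's inequality gives $\mu_s(G\setminus S)\le\varepsilon/2$, so the hypothesis forces $S$ to generate $G$. By left invariance and the triangle inequality, $\langle F(x),F(1)\rangle\ge1/2$ on $S^r$. Writing $q_d=q_d(G)$, Lemma 3.3 yields
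$$N_r\le\frac{4|G|}{|S^r|}\le4C_0\left(1+\frac{q_1}r+\frac{q_2}{r^2}+\frac{|G|}{r^{5/2}}\right).\tag{D.2}$$

**Step 3 (Bound the largest scale).** If $N_r>0$, then $S^r\ne G$, because $\sum_xF(x)=0$. So the Cayley graph of $S$ has a geodesic longer than $r$. Put $b=\lceil2C_0\rceil$ and $r'=\lfloor r/(3b)\rfloor$. If $r'\ge1$, there are $b$ disjoint balls of radius $r'$ centered on this geodesic. Lemma 3.3, together with $q_2\le|G|$, then gives
$$1\le\frac{q_1}{r'}+\frac{2|G|}{r'^2}.$$
Thus $N_r=0$ for $r>r_*:=C(q_1+\sqrt{|G|})$.

Grouping the eigenvalues into dyadic intervals and using (D.2),
$$\varepsilon\operatorname{tr}L^{-1}\le4|G|+16\sum_{r=2^i\le r_*}r^2N_r\le4|G|+C\sum_{r=2^i\le r_*}\big(r^2+q_1r+q_2+|G|r^{-1/2}\big).$$
The term $q_2$ is at most $r^2$ except for at most $1+\log_2q_2$ values of $r$. The right side is therefore at most $C\Psi(G)$, and (D.1) finishes the proof. ∎

## Appendix E. Proofs of Theorems 3.5 and 3.6

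**Step 1 (Upper bounds).** Fix a target state and choose it as the representative $z_o$ of its orbit. From any start, the lifted chain reaches $\{o\}\times G$ at a positive time of mean at most $\bar t$. By Lemmas 3.2 and 3.4, it then reaches $(o,1)$ after an expected number of at most $C\Psi(G)\bar t/(p\ell_o)$ excursions. Each has mean length $\ell_o$, so Wald's identity gives (3.1). The remaining upper bounds follow from Lemma 3.1.

**Step 2 (Construct the extremal chain).** Take $d=1$ if $q_1^2\ge q_2\ln q_2$, and $d=2$ otherwise. Let $\bar G$ be a $d$-crystallographic quotient of $G$ of order $q_d$.

Up to isomorphism, there are finitely many crystallographic groups in dimensions one and two. Fix a finite generating set for each. Its balls have size comparable to $r^d$, so a ball of radius $2r$ is covered by boundedly many balls of radius $r$. Passing to the quotient gives a generating set $S_0$ of $\bar G$ with
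$$|S_0^r|\le Cr^d,\qquad|S_0^{2r}|\le C|S_0^r|\qquad(r\ge1).\tag{E.1}$$

List one lift to $G$ of each element of $S_0$, followed by all elements of the kernel of $G\to\bar G$. The resulting list $s_1,\dots,s_J$ generates $G$. Take any $N\ge3$ with $m=N^3\ge J$, and choose distinct sites $v_1,\dots,v_J\in\mathbb Z_N^3$.

Let $Z=\mathbb Z_N^3\times G$, with $G$ acting by left multiplication on the second coordinate. Use the features $x(z)=e_z$ and any invariant labels. Give probability $1/24$ to each move
$$(v,g)\to(v\pm e_i,g)\quad(i=1,2,3),\qquad(v_j,g)\to(v_j,gs_j^{\pm1})\quad(j\le J).$$
Probabilities of coinciding moves are added, and otherwise the chain stays in place. The kernel is symmetric, equivariant and $1/24$-connected, with holding probabilities at least $2/3$. Start it from the uniform law.

The orbit chain is a lazy simple random walk on $\mathbb Z_N^3$, so $\bar t\le Cm$ [9, Chapter 10]. The eigenvalues in (2.1) are at most $1$ for both chains. Hence
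$$\bar K\asymp\bar t\asymp m,\qquad K\ge m|G|-1.\tag{E.2}$$

**Step 3 (Bound Kemeny's constant from below).** Regard a function $\varphi$ on $\bar G$ as a function on $Z$. Its Rayleigh quotient for $I-Q$ is
$$\frac1{24m}\cdot\frac{\sum_{s\in S_0}\sum_{g\in\bar G}(\varphi(gs)-\varphi(g))^2}{\sum_{g\in\bar G}\varphi(g)^2}.\tag{E.3}$$

For an integer $r\ge1$, choose a maximal set of points of $\bar G$ at mutual word distance greater than $4r$. By (E.1), it has at least $cq_d/r^d$ points. For each such point $x$, take
$$\varphi_x(g)=\left(1-\frac{\operatorname{dist}(x,g)}{2r}\right)_+.$$
These functions have disjoint, nonadjacent supports. By (E.1), the quotient (E.3) is at most $C/(mr^2)$ on their span. The min–max principle therefore gives $\lambda_j\le C/(mr^2)$ whenever $j+1\le cq_d/r^d$.

For $1\le j<q_d$, take the largest such $r$. If none exists, then $j$ is comparable to $q_d$, and we instead use that (E.3) is at most $C/m$ for every $\varphi$. In either case,
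$$\lambda_j^{-1}\ge cm\,(q_d/j)^{2/d}\qquad(1\le j<q_d).$$
For $q_d\ge2$, summing gives $K\ge cmq_1^2$ when $d=1$, and $K\ge cmq_2\ln q_2$ when $d=2$. Together with (E.2) and the choice of $d$, this yields $K\ge cm\Psi(G)$ in all cases.

Finally, $K\le t\le C\Psi(G)m$ by (3.1). Thus
$$K\asymp t\asymp\Psi(G)\,\bar t,\qquad\bar K\asymp\bar t.$$
Part 1 of Lemma 3.1 gives the lower bound in Theorem 3.5, since the chain is $p$-connected for every $p\le1/24$. Parts 2 and 3, together with $\Delta_n\le1$, give the two-sided estimates in Theorem 3.6. ∎
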